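\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{them}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{pro}{Proposition}[section]

\numberwithin{equation}{section}

\begin{document}

\title[Equivalence of Second-order Optimality Conditions]{A Short Proof of the Equivalence of Second-order Optimality Conditions in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Wei and Yao proved that three second-order optimality conditions for a paraconcave function on a Hilbert space are equivalent, assuming twice epi-differentiability in the sense of Mosco, a quasi-relative interior condition and a domain condition. We give a short and self-contained proof, which uses neither epi-convergence nor Fenchel duality. It shows that the first two assumptions are unnecessary and that one constant serves in all three conditions. Their necessary conditions for strict local minimizers of order two follow as an application.
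\end{abstract}

\maketitle

\section{Introduction}

For a smooth function, the second-order test at a stationary point asks whether the Hessian is positive definite. For a nonsmooth function, variational analysis offers several substitutes for the Hessian. One may take lower limits of second-order difference quotients, tangents to the graph of the subdifferential, or normals to that graph. Each choice gives an optimality condition, and it is natural to ask when the three conditions agree.

Eberhard and Wenczel \cite{EW} and Eberhard and Mordukhovich \cite{EM} studied this question for paraconcave functions on $\mathbb{R}^m$; our references to their results follow the account in \cite{WY}. Chieu, Hien, Nghia and Tuan \cite{CHNT} later compared the tangential condition with quadratic growth, also in finite dimensions, for certain prox-regular functions. Wei and Yao \cite[Theorem 4.3]{WY} proved the equivalence for paraconcave functions on a Hilbert space. Their result is recalled as Theorem B in Section 4, and theirs is the only earlier proof of it known to us. That proof shows that the second-order lower Dini-directional derivative is paraconcave and constructs its limiting subgradients. It transfers these to the difference quotients by a theorem on Mosco convergence and applies a generalized Euler identity. It then passes from tangents to normals by infinite-dimensional Fenchel duality and approximation from the quasi-relative interior.

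We replace these steps by two observations.
\begin{enumerate}
\item In every direction $h$, the lower Dini-directional derivative equals $\langle z,h\rangle$ for some tangent vector $(h,z)$. To find $z$, one takes subgradients along a single sequence that realizes the lower limit. The difference quotients need not converge as functions.
\item A normal vector associated with the direction $h$ can be paired with a tangent vector over the \emph{opposite} direction $-h$. This one inequality does the work of the duality argument.
\end{enumerate}
The only tools are the weak sequential compactness of closed balls and the density of points with a proximal subgradient. Both are also used in \cite{WY}, and we include a proof of the second. No result of \cite{WY} enters our proofs.

Section 2 fixes the notation and recalls the density theorem. The first observation is proved in Section 3. In Section 4 we deduce the equivalence and show by examples that the domain condition cannot be omitted. Section 5 treats strict local minimizers of order two, and Section 6 concludes.

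\section{Preliminaries}

Throughout, $H$ is a real Hilbert space with closed unit ball $B_H$ and unit sphere $S_H$, and $f:H\to\mathbb{R}\cup\{+\infty\}$ is proper and lower semicontinuous. The domain of a multifunction is the set of points at which its value is nonempty.

A vector $\zeta$ belongs to the \emph{proximal subdifferential} $\partial_pf(x)$ if $f(x)$ is finite and there is $\sigma>0$ such that
\begin{equation}\label{prox}
f(y)\geq f(x)+\langle\zeta,y-x\rangle-\frac{\sigma}{2}\|y-x\|^2\quad\text{for all $y$ near $x$}.
\end{equation}

The function $f$ is \emph{paraconcave}, with constant $c>0$, if $g:=f-\frac c2\|\cdot\|^2$ is concave. Such an $f$ is finite everywhere: if $f(x)$ is finite, then $g(y)+g(2x-y)\leq 2g(x)<+\infty$ for every $y$.

The following first-order fact is the density theorem \cite[Chapter 1, Theorem 3.1]{CLSW}. For completeness we give the standard proof, by the iteration of Borwein and Preiss \cite{BP}. Readers who know the theorem may go directly to Section 3.

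\medskip
\noindent{\bf Theorem A.} {\it If $f(x_0)$ is finite and $\varepsilon>0$, then there is $y\in H$ such that $\|y-x_0\|\leq\varepsilon$, $|f(y)-f(x_0)|\leq\varepsilon$ and $\partial_pf(y)\neq\emptyset$.}

\begin{proof}
Take $\rho\in(0,\varepsilon)$ such that $f\geq f(x_0)-\varepsilon$ on $C:=x_0+\rho B_H$, and put $M:=16\varepsilon/\rho^2$. Starting from $F_0:=f$, define $F_{k+1}:=F_k+2^{-k}M\|\cdot-x_k\|^2$ and choose $x_{k+1}\in C$ with
$$
F_{k+1}(x_{k+1})\leq\min\Big\{F_k(x_k),\ \inf_CF_{k+1}+8^{-k-1}\varepsilon\Big\}.
$$
This is possible because $F_{k+1}(x_k)=F_k(x_k)$. Then
$$
2^{-k}M\|x_{k+1}-x_k\|^2\leq F_k(x_k)-F_k(x_{k+1})\leq8^{-k}\varepsilon .
$$
Hence $\|x_{k+1}-x_k\|\leq2^{-k}\rho/4$, and $x_k\to y$ with $\|y-x_0\|\leq\rho/2$. Let $Q:=M\sum_{k\geq0}2^{-k}\|\cdot-x_k\|^2$, so that $F_k\uparrow f+Q$. For each $k$, lower semicontinuity gives
$$
F_k(y)\leq\liminf_{j\to\infty}F_j(x_j)\leq\min\Big\{f(x_0),\ \inf_C(f+Q)\Big\}.
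$$
Thus $f(x_0)-\varepsilon\leq f(y)\leq f(x_0)$, and $y$ is a local minimizer of $f+Q$. Since $Q-2M\|\cdot\|^2$ is continuous and affine, \eqref{prox} holds at $y$ with $\zeta=-\nabla Q(y)$.
\end{proof}

\section{Second-order derivatives of a paraconcave function}

We first recall the three derivatives used in \cite{WY}, at a point $\bar x$ with $0\in\partial_pf(\bar x)$. The \emph{second-order lower Dini-directional derivative} is
$$
f''_-(\bar x,0,h):=\liminf_{h'\to h,\ t\downarrow0}\frac{2\big(f(\bar x+th')-f(\bar x)\big)}{t^2}.
$$
Rescaling $t$ shows that it is positively homogeneous of degree two in $h$.

The \emph{mixed contingent cone} $T_M$ to the graph of $\partial_pf$ at $(\bar x,0)$ consists of the pairs $(h,z)$ for which there are sequences $t_n\to0^+$, $h_n\to h$ in norm and $z_n\to z$ weakly, with
$$
t_nz_n\in\partial_pf(\bar x+t_nh_n)\quad\text{for all } n.
$$
Its polar cone is
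$$
N_M:=\{(a,b)\in H\times H:\langle a,u\rangle+\langle b,z\rangle\leq0\ \text{ for all }(u,z)\in T_M\}.
$$
The \emph{second-order mixed graphical derivative} and the \emph{second-order mixed proximal subdifferential} are, respectively,
\begin{align*}
D^2_Mf(\bar x,0)(h)&:=\{z\in H:(h,z)\in T_M\},\\
\partial^2_Mf(\bar x,0)(h)&:=\{w\in H:(w,-h)\in N_M\}.
\end{align*}
By these definitions,
\begin{equation}\label{polar}
w\in\partial^2_Mf(\bar x,0)(h),\ \ z\in D^2_Mf(\bar x,0)(u)\quad\Longrightarrow\quad\langle w,u\rangle\leq\langle z,h\rangle .
\end{equation}

Paraconcavity turns the local lower estimate \eqref{prox} into a global upper estimate with a fixed constant. This is familiar from the theory of semiconcave functions (cf. \cite[Section 3.3]{CS}).

\begin{pro}\label{upper}
Let $f$ be paraconcave with constant $c$, and let $\zeta\in\partial_pf(x)$. Then
\begin{equation}\label{up}
f(x+v)\leq f(x)+\langle\zeta,v\rangle+\frac c2\|v\|^2\quad\text{for all }v\in H.
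\end{equation}
\end{pro}

\begin{proof}
The function $\varphi(s):=f(x+sv)-f(x)-s\langle\zeta,v\rangle-\frac c2s^2\|v\|^2$ is concave on $\mathbb{R}$ and vanishes at $0$. By \eqref{prox}, there is $K$ such that $\varphi(-s)\geq-Ks^2$ for small $s>0$. Concavity gives $\varphi(1)\leq-\varphi(-s)/s\leq Ks$, and so $\varphi(1)\leq0$.
\end{proof}

The next proposition is the only analytic step in the proof of the equivalence.

\begin{pro}\label{key}
Let $f$ be proper, lower semicontinuous and paraconcave, and let $0\in\partial_pf(\bar x)$. For every $h\in H$ there is $z\in D^2_Mf(\bar x,0)(h)$ such that
$$
\langle z,h\rangle=f''_-(\bar x,0,h).
$$
\end{pro}

\begin{proof}
We may assume that $\bar x=0$ and $f(0)=0$. Write $q:=f''_-(0,0,\cdot)$. By \eqref{prox} and \eqref{up},
\begin{equation}\label{two}
-\sigma\|x\|^2\leq2f(x)\leq c\|x\|^2\quad\text{for all $x$ near }0,
\end{equation}
so $q$ is finite. Choose $t_n\to0^+$ and $h_n\to h$ such that
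$$
a_n:=2f(t_nh_n)/t_n^2\to q(h).
$$
Apply Theorem A at $t_nh_n$ with $\varepsilon=t_n^3$. After changing $h_n$ by at most $t_n^2$, and $a_n$ by at most $2t_n$, we may assume that $t_nz_n\in\partial_pf(t_nh_n)$ for some $z_n$. Now \eqref{up}, with $v=t_nu$, reads
\begin{equation}\label{scaled}
\frac{2f(t_n(h_n+u))}{t_n^2}\leq a_n+2\langle z_n,u\rangle+c\|u\|^2\quad\text{for all }u\in H.
\end{equation}

For large $n$, \eqref{two} shows that the left side is at least $-\sigma(\|h_n\|+1)^2$ for all $u\in B_H$. Choosing $u\in B_H$ with $\langle z_n,u\rangle=-\|z_n\|$, we get
$$
2\|z_n\|\leq a_n+c+\sigma(\|h_n\|+1)^2 .
$$
Thus $\{z_n\}$ is bounded, and a subsequence converges weakly to some $z$. By definition, $z\in D^2_Mf(0,0)(h)$.

Taking lower limits in \eqref{scaled} along this subsequence, with $u$ fixed, gives
\begin{equation}\label{limit}
q(h+u)\leq q(h)+2\langle z,u\rangle+c\|u\|^2 .
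\end{equation}
For $u=sh$ with $s>-1$, homogeneity turns this into
$$
(1+s)^2q(h)\leq q(h)+2s\langle z,h\rangle+cs^2\|h\|^2 .
$$
The two sides are equal at $s=0$, so their derivatives there are equal too. That is, $q(h)=\langle z,h\rangle$.
\end{proof}

\noindent{\bf Remark 3.1.} The closest earlier statements are \cite[Proposition 45]{EW}, in finite dimensions, and \cite[Proposition 4.1]{WY}, whose proof produces such a $z$ when $f$ is twice epi-differentiable in the sense of Mosco. Our last step is Euler's classical argument for homogeneous functions. Subdifferential versions of Euler's identity appear in \cite{YW} and \cite[Lemma 3.7]{CHNT}, and the identity serves the same purpose in \cite{WY}. The difference here is that we take subgradients of $f$ itself. We therefore never have to construct subgradients of $f''_-(\bar x,0,\cdot)$ and transfer them back to $f$.

\section{Second-order optimality conditions}

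The following conditions are those of \cite[Definition 4.2]{WY}, with the constant made explicit. In finite dimensions they go back to \cite{EW}.

\medskip
\noindent{\bf Definition 4.1.} {\it Let $0\in\partial_pf(\bar x)$. For $\beta>0$, consider the statements:
\begin{itemize}
\item[${\rm(i)}_\beta$] $f''_-(\bar x,0,h)\geq\beta$ for every $h\in S_H$;
\item[${\rm(ii)}_\beta$] for every $h\in S_H\cap{\rm dom}\,D^2_Mf(\bar x,0)$, some $z\in D^2_Mf(\bar x,0)(h)$ satisfies $\langle z,h\rangle\geq\beta$;
\item[${\rm(iii)}_\beta$] $\langle w,h\rangle\geq\beta$ whenever $h\in S_H$ and $w\in\partial^2_Mf(\bar x,0)(h)$.
\end{itemize}
The second-order optimality condition of the first, second or third kind holds at $\bar x$ if the corresponding statement is true for some $\beta>0$.}
\medskip

Let ${\rm Proj}_z$ be the projection of $H\times H$ onto its second factor. Then
\begin{equation}\label{dom}
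{\rm dom}\,\partial^2_Mf(\bar x,0)=-{\rm Proj}_zN_M .
\end{equation}
In this notation, the theorem of Wei and Yao \cite[Theorem 4.3]{WY} is as follows.

\medskip
\noindent{\bf Theorem B.} {\it Let $f$ be proper, lower semicontinuous and paraconcave, and let $0\in\partial_pf(\bar x)$. The conditions of the three kinds are equivalent at $\bar x$, provided that:
\begin{itemize}
\item[(a)] $f$ is continuous at $\bar x$, and twice epi-differentiable at $\bar x$ for $0$ in the sense of Mosco;
\item[(b)] $N_M$ has nonempty quasi-relative interior;
\item[(c)] ${\rm Proj}_zN_M=H$.
\end{itemize}}
\medskip

We prove a stronger statement, in which (a) and (b) do not appear and the constant is preserved.

\begin{them}\label{main}
Let $f$ be proper, lower semicontinuous and paraconcave, let $0\in\partial_pf(\bar x)$, and let $\beta>0$. Then
$$
{\rm(i)}_\beta\ \Longrightarrow\ {\rm(ii)}_\beta\ \Longrightarrow\ {\rm(iii)}_\beta .
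$$
If ${\rm Proj}_zN_M=H$, then the three statements are equivalent.
\end{them}

\begin{proof}
Fix $h\in S_H$.

${\rm(i)}_\beta\Rightarrow{\rm(ii)}_\beta$: The vector $z$ given by Proposition \ref{key} satisfies $\langle z,h\rangle=f''_-(\bar x,0,h)\geq\beta$.

${\rm(ii)}_\beta\Rightarrow{\rm(iii)}_\beta$: Let $w\in\partial^2_Mf(\bar x,0)(h)$. By Proposition \ref{key}, $-h$ lies in the domain of $D^2_Mf(\bar x,0)$. Hence ${\rm(ii)}_\beta$ gives $z\in D^2_Mf(\bar x,0)(-h)$ with $\langle z,-h\rangle\geq\beta$. By \eqref{polar} with $u=-h$,
$$
\langle w,h\rangle\geq\langle z,-h\rangle\geq\beta .
$$

${\rm(iii)}_\beta\Rightarrow{\rm(i)}_\beta$, when ${\rm Proj}_zN_M=H$: By \eqref{dom} there is $w\in\partial^2_Mf(\bar x,0)(h)$. Take $z$ from Proposition \ref{key}. By \eqref{polar} with $u=h$,
\[
f''_-(\bar x,0,h)=\langle z,h\rangle\geq\langle w,h\rangle\geq\beta .\qedhere
\]
\end{proof}

\noindent{\bf Remark 4.1.} Theorem B is now proved in full. The pairing in the last implication is the one used in \cite[Proposition 4.2]{WY}. The pairing with $-h$ in the second implication takes the place of \cite[Proposition 4.3 and Theorem 4.2]{WY}, which is where Fenchel duality and assumption (b) enter that paper.

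\medskip
\noindent{\bf Remark 4.2.} It is enough that ${\rm Proj}_zN_M$ be dense in $H$. Since this set is a cone, the last implication then gives $f''_-(\bar x,0,\cdot)\geq\beta$ on a dense subset of $S_H$. The inequality extends to all of $S_H$ because $f''_-(\bar x,0,\cdot)$ is upper semicontinuous by \eqref{limit}.

\medskip
Without a domain condition, neither implication in Theorem \ref{main} can be reversed. In both examples below, $\bar x=0$ and $f\geq0=f(0)$, so $0\in\partial_pf(0)$.

\medskip
\noindent{\bf Example 4.1.} On $\mathbb{R}^2$, let $f(x):=\frac12\min\{x_1^2,x_2^2\}$. It is paraconcave, since $f(x)-\frac12\|x\|^2=-\frac12\max\{x_1^2,x_2^2\}$. Differentiation gives
$$
D^2_Mf(0,0)(u)=
\begin{cases}
\{(u_1,0)\}&\text{if }|u_1|<|u_2|,\\
\{(0,u_2)\}&\text{if }|u_2|<|u_1|.
\end{cases}
$$
The direction $(1,0)$ shows that the condition of the second kind fails, and hence so does that of the first kind.

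Now let $w\in\partial^2_Mf(0,0)(h)$. Each of the two regions above is open and invariant under $u\mapsto-u$. Therefore \eqref{polar} forces both $w=(h_1,0)$ and $w=(0,h_2)$, so $h=w=0$. Thus $N_M=\{(0,0)\}$, and the condition of the third kind holds vacuously. Assumption (b) holds, and so does (a), because the second-order difference quotients at $0$ all equal $2f$. Consequently (c) cannot be deleted from Theorem B, even in finite dimensions.

\medskip
\noindent{\bf Example 4.2.} On $\mathbb{R}$, let $A:=\{0\}\cup\{\pm2^{-k}:k\geq0\}$ and $f(x):=\frac12\min_{a\in A}(x-a)^2$. The function $f(x)-\frac12x^2$ is a minimum of affine functions, so $f$ is paraconcave. Since $f(2^{-k})=0$, we have $f''_-(0,0,1)=0$, and the condition of the first kind fails. Put $t_k:=\frac54\,2^{-k}$. Then $f$ is quadratic near $\pm t_k$, and $f'(\pm t_k)=\pm t_k/5$. Hence $\pm\frac15\in D^2_Mf(0,0)(\pm1)$, and ${\rm(ii)}_{1/5}$ holds.

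\section{Applications to strict local minimizers of order two}

We finally recover the other main result of Wei and Yao \cite[Theorem 5.2]{WY}, which they state under assumptions (a) and (b).

\medskip
\noindent{\bf Definition 5.1.} {\it A point $\bar x$ at which $f$ is finite is a strict local minimizer of order two, with constant $\beta>0$, if
\begin{equation}\label{growth}
f(x)\geq f(\bar x)+\frac\beta2\|x-\bar x\|^2\quad\text{for all $x$ near }\bar x .
\end{equation}}

\begin{coro}
Let $f$ be proper, lower semicontinuous and paraconcave, and let $\bar x$ be a strict local minimizer of order two with constant $\beta$. Then $0\in\partial_pf(\bar x)$, and ${\rm(i)}_\beta$, ${\rm(ii)}_\beta$ and ${\rm(iii)}_\beta$ all hold.
\end{coro}

\begin{proof}
Inequality \eqref{growth} implies \eqref{prox} at $\bar x$ with $\zeta=0$. It also gives $f''_-(\bar x,0,h)\geq\beta\|h\|^2$ for every $h$, so ${\rm(i)}_\beta$ holds. The first part of Theorem \ref{main} yields the other two statements.
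\end{proof}

\section{Conclusions}

For a paraconcave function, the second-order lower Dini-directional derivative at a proximal stationary point is attained, in every direction, by an element of the mixed graphical derivative. The equivalence theorem of Wei and Yao follows from this fact and the definition of the polar cone, applied in the directions $h$ and $-h$. The argument preserves the constant $\beta$ and requires neither twice epi-differentiability nor a quasi-relative interior condition. The domain condition is used only to return from the third kind of condition to the first, and it cannot be omitted there.

\end{document}
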